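\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CGW}{\mathsf{CGW}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NX}{\mathcal{N}_X}
\newcommand{\NY}{\mathcal{N}_Y}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\define}[1]{\textbf{#1}}

\title{Sharp Rates and Second-Order Variational Convergence\\ for the Conic Gromov-Wasserstein Distance}
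\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic Gromov-Wasserstein (CGW) distance compares networks while allowing mass to be created or destroyed, at a price set by a parameter $\delta$. Antony Oliver, Hartman and Needham showed that it is a metric on measure networks and that its loss $\Gamma$-converges to the Gromov-Wasserstein (GW) loss as $\delta\to\infty$. We make both statements quantitative and determine the next term of the limit. For all bounded measurable kernels and all $\delta$, the suitably normalized squared distances differ by at most an explicit multiple of $\delta^{-2}$, with the best possible constant for the two standard cone metrics. For a class containing finite networks and compact Riemannian manifolds, we compute the second-order $\Gamma$-limit. It is expressed through the variance of Kantorovich potentials, gives the exact coefficient of $\delta^{-2}$, and yields a selection principle among optimal GW couplings. For arbitrary bounded kernels we obtain upper and lower bounds on this coefficient, and we construct a pair of networks for which it does not exist.
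\end{abstract}

\section{Introduction}

The \emph{Gromov-Wasserstein} (GW) distance \cite{Memoli} compares probability measures on different spaces by searching for a coupling that distorts pairwise relations as little as possible. Its unbalanced variants also permit changes of mass. This paper concerns the \emph{conic Gromov-Wasserstein} (CGW) distance of S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP}, in the semi-coupling formulation given by Antony Oliver, Hartman and Needham \cite{AHN}. That formulation applies to \emph{measure networks}, that is, measure spaces with a bounded measurable kernel. It depends on a profile function $\Omega(z)=1-Cz^2+O(z^4)$ and on a parameter $\delta>0$ which sets the price of mass variation.

It is shown in \cite[Theorem 3.5]{AHN} that $\CGW_\delta$ is a metric up to weak isomorphism, and in \cite[Theorem 4.7 and Corollary 4.10]{AHN} that the CGW problem $\Gamma$-converges to the GW problem as $\delta\to\infty$. For probability networks, the second result says that
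\[
\Gap_\delta(\NX,\NY)\coloneqq 8C\,\GW_2(\NX,\NY)^2-\CGW_\delta(\NX,\NY)^2
\]
tends to zero and that optimal semi-couplings accumulate at optimal couplings. It gives no rate, and it does not distinguish between optimal couplings. We address both points. For the Wasserstein-Fisher-Rao profile and kernels with values in $[0,M]$, our first estimate reads
\[
0\le 4\,\GW_2^2-\CGW_\delta^2\le \frac{M^4}{8\delta^2}\qquad\text{for all }\delta>0,
\]
and the constant $1/8$ is optimal. If $\Omega(z)=1-Cz^2+Dz^4+o(z^4)$ and the networks are, for instance, finite networks or compact Riemannian manifolds, we prove that
\begin{equation}\label{eq:intro}
\lim_{\delta\to\infty}2\delta^2\,\Gap_\delta
=\max_{\pi}\Big\{C^2\min_{(\phi,\psi)}\Var_\pi\big(\phi(x)-\psi(y)\big)+D\,\|\omega_X-\omega_Y\|_{L^4(\pi\otimes\pi)}^4\Big\}.
\end{equation}
Here $\pi$ ranges over the optimal GW couplings, and $(\phi,\psi)$ over the Kantorovich potentials of the GW problem linearized at $\pi$.

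There are related results for \emph{linear} unbalanced transport. Convergence to the Wasserstein distance is proved in \cite[Theorem 7.24]{LMS} and \cite[Theorem 5.10]{CPSV}. Error bounds for finitely supported measures appear in \cite{BSR,NNZN}, and a large-penalty expansion for Gaussian measures appears in \cite{YZ}. Those problems are convex, whereas the GW problem is not. On the GW side, the closest work is that of Rioux, Goldfeld and Kato \cite{RGK}, who differentiate the discrete and semi-discrete Euclidean GW cost with respect to the marginals; see also \cite{RMPG}. Their discrete formula has the same minimax structure as \eqref{eq:intro}. Higher-order $\Gamma$-limits were introduced as a selection tool in \cite{AB}, and one is computed for entropic transport in \cite{NPPT}. We know of no earlier rate or expansion for the CGW distance.

The paper is organized as follows.

\smallskip
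\noindent{\bf Section \ref{sec:background}} fixes notation and recalls the two distances.

\smallskip
\noindent{\bf Section \ref{sec:comparison}} compares them at a fixed value of $\delta$.
\begin{itemize}[leftmargin=*]
\item {\bf Metric Properties.} Theorem \ref{thm:holder} bounds $\GW_2$ by a function of $\CGW_\delta$, with the optimal H\"older exponent. As a consequence, networks with a given kernel bound form a complete separable space (Corollary \ref{cor:complete}).
\end{itemize}

\noindent{\bf Section \ref{sec:rates}} treats the speed of convergence.
\begin{itemize}[leftmargin=*]
\item {\bf Sharp Rate.} Theorem \ref{thm:rate} gives the bound of order $\delta^{-2}$. It does not depend on the cardinality, dimension or regularity of the networks.
\item {\bf Unbounded Kernels.} Theorem \ref{thm:unbounded} extends convergence of the distances to square-integrable kernels, with rates under moment conditions.
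\end{itemize}

\noindent{\bf Section \ref{sec:second}} contains the main result.
\begin{itemize}[leftmargin=*]
\item {\bf Second-Order $\Gamma$-Limit.} Theorem \ref{thm:main} identifies the limit of the rescaled excess loss under a regularity condition, and bounds it on both sides in general.
\item {\bf Expansion and Selection.} Corollary \ref{cor:expansion} gives \eqref{eq:intro} and shows that optimal semi-couplings accumulate only at maximizers in that formula.
\end{itemize}

\noindent{\bf Section \ref{sec:counter}} shows that some regularity is necessary, since $\delta^2\Gap_\delta$ can oscillate (Theorem \ref{thm:counter}).

\section{Background on Optimal Transport}\label{sec:background}

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item $X$ and $Y$ are Polish spaces. Measures are finite and Borel, and are positive unless called signed. Convergence of measures means weak convergence.
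\item For a signed measure $\xi$, we write $\|\xi\|$ for the mass of $|\xi|$, and $\xi[f]$ for $\int f\dd\xi$. If $\xi$ lives on $X\times Y$, its marginals are $\xi^X$ and $\xi^Y$.
\item $\Pi(\mu,\nu)$ is the set of \define{couplings} of two measures of equal mass. It is weakly compact.
\item $\Gamma(\mu,\nu)$ is the set of \define{semi-couplings} \cite{CPSV}. These are the pairs $(\gamma_0,\gamma_1)$ of measures on $X\times Y$ with $\gamma_0^X=\mu$ and $\gamma_1^Y=\nu$.
\item We write $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$ and $(\phi\ominus\psi)(x,y)=\phi(x)-\psi(y)$.
\end{itemize}

\subsection{Gromov-Wasserstein Distances}
A \define{measure network} \cite{CM} is a triple $\NX=(X,\mu_X,\omega_X)$ consisting of a Polish space, a measure on it, and a bounded Borel kernel $\omega_X:X\times X\to[0,\infty)$. Given two networks and points $z=(x,y)$, $z'=(x',y')$, put $\Delta(z,z')=|\omega_X(x,x')-\omega_Y(y,y')|$. For a signed measure $\xi$ on $X\times Y$, put
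\[
Q(\xi)=\iint\Delta^2\dd\xi\dd\xi,\qquad R(\xi)=\iint\Delta^4\dd\xi\dd\xi .
\]
When $\mu_X$ and $\mu_Y$ are probability measures, the \define{GW distance} is
\[
\GW_2(\NX,\NY)=\tfrac12\sqrt{Q_*},\qquad Q_*\coloneqq\inf_{\pi\in\Pi(\mu_X,\mu_Y)}Q(\pi).
\]
The set of minimizers is denoted $\Opt$.

\subsection{Conic Gromov-Wasserstein Distance}
Fix a non-increasing function $\Omega:[0,\infty)\to[0,1]$ and constants $C>0$, $C'\ge0$ such that
\begin{equation}\label{eq:Omega}
1-Cz^2\le\Omega(z)\le1-Cz^2+C'z^4\qquad\text{for all }z\ge0 .
\end{equation}
The upper bound is assumed only near zero in \cite{AHN}, but since $\Omega\le1$ it becomes global after enlarging $C'$. Set $K=\max\{C^2,C'\}$. Where stated, we also assume
\begin{equation}\label{eq:Taylor}
\Omega(z)=1-Cz^2+Dz^4+o(z^4)\qquad\text{as }z\to0 .
\end{equation}
There are two standard profiles. The Wasserstein-Fisher-Rao profile $\cos(\min\{z,\pi/2\})$ has $C=1/2$ and $C'=D=1/24$. The Gaussian profile $e^{-z^2}$ has $C=1$ and $C'=D=1/2$. In both cases $K=C^2$.

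\begin{mydef}[CGW Distance {\cite[Definition 3.1 and Lemma 3.7]{AHN}}]\label{def:cgw}
For $(\gamma_0,\gamma_1)\in\Gamma(\mu_X,\mu_Y)$, let $\gamma=(\gamma_0+\gamma_1)/2$, write $\gamma_0=a^2\gamma$ and $\gamma_1=b^2\gamma$ with $a,b\ge0$, and let $\eta=ab\,\gamma$. The \define{CGW loss} is
\[
\bH_\delta(\gamma_0,\gamma_1)=4\delta^2\big(\|\mu_X\|^2+\|\mu_Y\|^2\big)-8\delta^2\iint\Omega\Big(\frac{\Delta}{2\delta}\Big)\dd\eta\dd\eta ,
\]
and $\CGW_\delta(\NX,\NY)^2$ is its infimum over $\Gamma(\mu_X,\mu_Y)$.
\end{mydef}

If two probability measures are multiplied by $r,s\ge0$, the definition gives
\begin{equation}\label{eq:scaling}
\bH_\delta(r\gamma_0,s\gamma_1)=4\delta^2(r-s)^2+rs\,\bH_\delta(\gamma_0,\gamma_1),
\end{equation}
and the same identity holds for $\CGW_\delta^2$ (cf.\ \cite[Proposition 4.5]{AHN}). Results for probability networks therefore transfer to arbitrary masses.

\begin{convention}
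Unless stated otherwise, networks have mass one and kernels take values in $[0,M]$, with $M>0$. We always write $t=1/(4\delta^2)$ and $t_n=1/(4\delta_n^2)$. The arguments $(\NX,\NY)$ are often omitted.
\end{convention}

\section{Comparison of the Conic and Classical Distances}\label{sec:comparison}

The first result is a quantitative form of the statement that $\CGW_\delta$ vanishes only on weakly isomorphic networks. Its left inequality is \cite[Proposition 4.11]{AHN}. The new part is the right one.

\begin{theorem}\label{thm:holder}
Let $\ell=\inf\{(1-\Omega(z))/z^2: 0<z\le M/(2\delta)\}$. Then $\ell>0$ and
\[
\frac{\CGW_\delta^2}{2C}\le4\,\GW_2^2\le\frac{\CGW_\delta^2}{2\ell}+\frac{M^2}{\sqrt2\,\delta}\,\CGW_\delta .
\]
For every $\delta$ and $M$, the exponent and the coefficient of the last term are optimal.
\end{theorem}

The proof rounds a semi-coupling to a coupling by keeping the common part of $\gamma_0$ and $\gamma_1$ and filling in the missing mass with a product measure. The filling step is familiar from \cite{AWR}. With the notation of Definition \ref{def:cgw}, we attach to every semi-coupling the quantities
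\[
\sigma=\min\{a,b\}^2\gamma,\qquad v=1-\|\sigma\|,\qquad w=\sqrt{1-\|\eta\|^2},\qquad h=\|a-b\|_{L^2(\gamma)}.
\]
Then $\sigma\le\eta\le\gamma$, and
\begin{equation}\label{eq:loss}
\frac t2\,\bH_\delta(\gamma_0,\gamma_1)=w^2+\iint\big(1-\Omega(\sqrt t\,\Delta)\big)\dd\eta\dd\eta .
\end{equation}

\begin{lemma}[Rounding Lemma]\label{lem:round}
Every semi-coupling has the following properties.
\begin{enumerate}
\item $v\le w$, $\ \|\gamma-\eta\|=h^2/2$, and $w^2=h^2-h^4/4\ge h^2/2$.
\item $\mu_X-\sigma^X=f\mu_X$ and $\mu_Y-\sigma^Y=g\mu_Y$, where $0\le f,g\le1$ and $\|f\|_{L^2(\mu_X)}^2+\|g\|_{L^2(\mu_Y)}^2\le4h^2$. The marginals of $\eta-\sigma$ have densities of norm at most $h$ in $L^2(\mu_X)$ and $L^2(\mu_Y)$, respectively.
\item There is a coupling $\hat\pi\in\Pi(\mu_X,\mu_Y)$ with $\hat\pi\ge\sigma$. It is within $2v$ in norm of each of $\gamma_0,\gamma_1,\gamma$, and
\[
Q_*\le Q(\hat\pi)\le Q(\eta)+2M^2w .
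\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a^2+b^2=2$, the Cauchy-Schwarz inequality gives
\[
\|\eta\|^2\le\gamma[\min\{a,b\}^2]\,\gamma[\max\{a,b\}^2]=(1-v)(1+v).
\]
Together with $h^2=2-2\|\eta\|\le2$, this proves the first claim.

The densities $f,g$ exist because $\sigma\le\gamma_0,\gamma_1$. For a non-negative function $u$ of $x$,
\[
\mu_X[uf]=\gamma[u(a^2-b^2)_+]\le2\gamma[ua(a-b)_+]\le2\|u\|_{L^2(\mu_X)}\|(a-b)_+\|_{L^2(\gamma)} .
\]
Hence $\|f\|_{L^2}\le2\|(a-b)_+\|_{L^2}$, and similarly $\|g\|_{L^2}\le2\|(b-a)_+\|_{L^2}$. The same argument applied to $\eta-\sigma=\min\{a,b\}|a-b|\gamma$ completes the second claim.

Finally, take $\hat\pi=\sigma+v^{-1}(f\mu_X)\otimes(g\mu_Y)$, or $\hat\pi=\sigma$ if $v=0$. The measures $\hat\pi,\gamma_0,\gamma_1,\gamma$ have mass one and dominate $\sigma$. Moreover, $\hat\pi\otimes\hat\pi-\sigma\otimes\sigma$ has mass at most $2v$, and $Q(\sigma)\le Q(\eta)$.
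\end{proof}

\begin{example}[Two-Point Spaces]\label{ex:two}
Let $X=Y$ consist of two points at distance $M$, with $\mu_X=(\frac12+s,\frac12-s)$ and $\mu_Y=(\frac12,\frac12)$, where $0<s<\frac12$. A coupling with off-diagonal mass $\beta$ has $Q=2M^2\beta(1-\beta)$, and $\beta$ ranges over $[s,1-s]$. The semi-coupling supported on the diagonal has $\|\eta\|^2=\frac12(1+\sqrt{1-4s^2})$. Thus
\[
Q_*=2M^2s(1-s),\qquad \CGW_\delta^2\le8\delta^2\big(s^2+O(s^4)\big).
\]
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Positivity of $\ell$ follows from \eqref{eq:Omega} and the monotonicity of $\Omega$. For a coupling $\pi$, \eqref{eq:Omega} and \eqref{eq:loss} give $\bH_\delta(\pi,\pi)\le2CQ(\pi)$, which proves the left inequality. For any semi-coupling, \eqref{eq:loss} gives $w^2\le\bH_\delta/(8\delta^2)$ and $Q(\eta)\le\bH_\delta/(2\ell)$. The right inequality now follows from Lemma \ref{lem:round}(3). In Example \ref{ex:two}, as $s\to0$ we have $\CGW_\delta\to0$ and $\liminf 4\GW_2^2/\CGW_\delta\ge M^2/(\sqrt2\,\delta)$. This proves optimality.
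\end{proof}

\begin{corollary}\label{cor:complete}
Suppose that $\Omega$ defines a metric on the cone over $\mathbb R$, as in \cite{AHN}. Then the weak isomorphism classes of networks of arbitrary finite mass with kernels in $[0,M]$ form a complete separable metric space under $\CGW_\delta$. On the probability networks in this space, $\CGW_\delta$ and $\GW_2$ induce the same topology.
\end{corollary}

\begin{proof}
The triangle inequality is part of \cite[Theorem 3.5]{AHN}. Probability networks with kernels in $[0,M]$, up to weak isomorphism, form a complete separable metric space under $\GW_2$; see \cite{CM} and \cite[Proposition 4.8 and Theorem 5]{BMMN}. By Theorem \ref{thm:holder}, the two distances have the same zeros, convergent sequences and Cauchy sequences on this space. By \eqref{eq:scaling}, the masses along a general $\CGW_\delta$-Cauchy sequence converge. If the limit is zero, the sequence converges to the zero network. Otherwise the normalized networks are Cauchy, so they converge, and \eqref{eq:scaling} gives convergence of the original sequence. Separability follows by using rational masses.
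\end{proof}

\section{Rates of Convergence}\label{sec:rates}

\subsection{Bounded Kernels}
Recall that $\Gap_\delta=2CQ_*-\CGW_\delta^2$.

\begin{theorem}[Sharp Rate]\label{thm:rate}
For all $\delta>0$ and all probability networks with kernels in $[0,M]$,
\begin{equation}\label{eq:rate}
0\le\Gap_\delta\le\frac{KM^4}{2\delta^2}.
\end{equation}
Under \eqref{eq:Taylor}, the supremum of $2\delta^2\Gap_\delta$ over all such pairs tends to $\max\{C^2,D\}M^4$ as $\delta\to\infty$. In particular, the constant in \eqref{eq:rate} is optimal for both standard profiles.
\end{theorem}

To reach this constant we need a finer estimate of the rounding error.

\begin{lemma}\label{lem:B}
Let $B(\xi)=\iint(1-\Delta^2/M^2)\dd\xi\dd\xi$ and $q=Q_*/M^2\in[0,1]$. Then every semi-coupling satisfies
\[
B(\eta)\le1-q+2w\sqrt{1-q}.
\]
\end{lemma}

\begin{proof}
Write $l=\min\{a,b\}$ and $u=\max\{a,b\}$, so that $\sigma=l^2\gamma$ and $\eta=lu\,\gamma$. We have
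\[
\|u\otimes u-l\otimes l\|^2_{L^2(\gamma\otimes\gamma)}=(1+v)^2+(1-v)^2-2\|\eta\|^2=2v^2+2w^2\le4w^2 .
\]
The integrand of $B$ lies in $[0,1]$, so the Cauchy-Schwarz inequality yields
\[
B(\eta)-B(\sigma)=\iint\Big(1-\frac{\Delta^2}{M^2}\Big)(l\otimes l)(u\otimes u-l\otimes l)\dd\gamma\dd\gamma\le2w\sqrt{B(\sigma)} .
\]
It remains to note that $B(\sigma)\le B(\hat\pi)\le1-q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The lower bound is contained in Theorem \ref{thm:holder}. For the upper bound, put $\theta=CtM^2$ and $d=K/C^2\ge1$. It suffices to show that every semi-coupling satisfies
\begin{equation}\label{eq:goal}
A\coloneqq\iint\Omega(\sqrt t\,\Delta)\dd\eta\dd\eta\le1-\theta q+d\theta^2,
\end{equation}
since then $\bH_\delta=\frac2t(1-A)\ge2CQ_*-2tKM^4$.

If $d\theta\ge1$, then \eqref{eq:goal} follows from $A\le1$. Otherwise let $\kappa=\theta(1-d\theta)\in(0,1)$. With $k=\Delta^2/M^2\in[0,1]$, assumption \eqref{eq:Omega} gives
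\[
\Omega(\sqrt t\,\Delta)\le1-\theta k+d\theta^2k^2\le(1-\kappa)+\kappa(1-k).
\]
Applying Lemma \ref{lem:B} and maximizing over $w$, we obtain
\[
A\le(1-\kappa)(1-w^2)+\kappa(1-q)+2\kappa w\sqrt{1-q}\le1-\kappa q+\frac{\kappa^2}{1-\kappa}(1-q).
\]
Now $\kappa^2\le\theta^2(1-\theta)\le\theta^2(1-\kappa)$. Hence $A\le1-\theta q+d\theta^2q+\theta^2(1-q)$, which implies \eqref{eq:goal}.

This argument used \eqref{eq:Omega} only on $[0,M/(2\delta)]$. Under \eqref{eq:Taylor}, we may therefore replace $K$ by $\max\{C^2,D\}+o(1)$ as $\delta\to\infty$. In the other direction, Example \ref{ex:two} with $s=\theta$ gives
\[
2\delta^2\Gap_\delta\ge t^{-2}\big(2\theta^2(1-\theta)-\theta^2-O(\theta^4)\big)\longrightarrow C^2M^4 .
\]
Two one-point networks with kernels $0$ and $M$ give $2\delta^2\Gap_\delta\to DM^4$.
\end{proof}

\begin{remark}
The limit of $\CGW_\delta$ is $\sqrt{2CQ_*}=\sqrt{8C}\,\GW_2$. The constant $\sqrt{2C}$ stated in \cite[Corollary 4.10]{AHN} corresponds to defining $\GW_2$ without the factor $\frac12$.
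\end{remark}

\subsection{Unbounded Kernels}
Both distances make sense for non-negative kernels $\omega_X\in L^2(\mu_X\otimes\mu_X)$. For such a kernel, put
\[
\mathcal T_\delta(\NX)=\iint\min\Big\{C\omega_X^2,\ \frac{K\omega_X^4}{4\delta^2}\Big\}\dd\mu_X\dd\mu_X .
\]

\begin{theorem}\label{thm:unbounded}
For probability networks with square-integrable kernels,
\[
0\le\Gap_\delta\le18\big(\mathcal T_\delta(\NX)+\mathcal T_\delta(\NY)\big).
\]
In particular $\Gap_\delta\to0$, and $\Gap_\delta=O(\delta^{2-p})$ if both kernels are in $L^p$ with $2<p\le4$.
\end{theorem}

\begin{proof}
The lower bound, parts 1 and 2 of Lemma \ref{lem:round}, and the construction of $\hat\pi$ do not use boundedness. Write $\mathcal T=\mathcal T_\delta(\NX)+\mathcal T_\delta(\NY)$. Since $1-\Omega(z)\ge Cz^2-\min\{Cz^2,Kz^4\}$ and $\Delta\le\max\{\omega_X,\omega_Y\}$, replacing $\eta$ by $\sigma$ in \eqref{eq:loss} gives
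\[
\tfrac t2\bH_\delta\ge w^2+CtQ(\sigma)-t\mathcal T .
\]
From $\hat\pi\otimes\hat\pi-\sigma\otimes\sigma\le(\hat\pi-\sigma)\otimes\hat\pi+\hat\pi\otimes(\hat\pi-\sigma)$ we get
\[
Q(\hat\pi)-Q(\sigma)\le\iint\omega_X^2\,(f\oplus f)\dd\mu_X\dd\mu_X+\iint\omega_Y^2\,(g\oplus g)\dd\mu_Y\dd\mu_Y .
\]
For $u\ge0$ and $f\in[0,1]$ we have $uf\le4\min\{u,u^2\}+f^2/16$. Use this with $u=Ct\omega_X^2$, and likewise on $Y$. Lemma \ref{lem:round} then gives
\[
Ct\big(Q(\hat\pi)-Q(\sigma)\big)\le8t\mathcal T+\tfrac18\big(\|f\|_{L^2}^2+\|g\|_{L^2}^2\big)\le8t\mathcal T+w^2 .
\]
Thus $\bH_\delta\ge2CQ_*-18\mathcal T$. The last assertions follow from dominated convergence and the inequality $\min\{z^2,z^4\}\le z^p$.
\end{proof}

For the standard profiles, this bound is sharp up to a constant factor. Indeed, $\Omega(z)-1+Cz^2$ is then at least a positive multiple of $\min\{z^2,z^4\}$. If $\NY$ is a point with zero kernel, testing with the unique coupling shows that $\Gap_\delta$ is at least a positive multiple of $\mathcal T_\delta(\NX)$.

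\section{Second-Order Variational Convergence}\label{sec:second}

From now on we assume \eqref{eq:Taylor}, and kernels again take values in $[0,M]$. Theorem \ref{thm:rate} suggests studying the \define{excess loss}
\[
\bE_\delta(\gamma_0,\gamma_1)=2\delta^2\big(\bH_\delta(\gamma_0,\gamma_1)-2CQ_*\big),\qquad\text{for which}\qquad\inf\bE_\delta=-2\delta^2\Gap_\delta\le0 .
\]

\subsection{Potentials of the Linearized Problem}
For a signed measure $\xi$ on $X\times Y$, define the linearized cost (cf.\ \cite{DLV})
\[
c_\xi(z)=\frac12\int\big(\Delta(z,z')^2+\Delta(z',z)^2\big)\dd\xi(z').
\]
Then
\begin{equation}\label{eq:quadratic}
Q(\xi+\zeta)=Q(\xi)+2\zeta[c_\xi]+Q(\zeta),\qquad|c_\zeta|\le M^2\|\zeta\|,\qquad|Q(\zeta)|\le M^2\|\zeta\|^2 .
\end{equation}
Let $F_x=2^{-1/2}\big(\omega_X(x,\cdot),\omega_X(\cdot,x)\big)\in L^2(\mu_X)^2$, and define $G_y\in L^2(\mu_Y)^2$ in the same way. These are Borel maps into separable Hilbert spaces. They induce separable pseudometrics
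\[
\rho_X(x,x')=\|F_x-F_{x'}\|,\qquad\rho_Y(y,y')=\|G_y-G_{y'}\|,
\]
which are $L^2$ versions of the neighborhood distance of Lov\'asz and Szegedy \cite{LS}. Functions that are Lipschitz for these pseudometrics are Borel. For $\pi\in\Pi(\mu_X,\mu_Y)$ we have $c_\pi(x,y)=\|F_x-G_y\|^2_{L^2(\pi)^2}\in[0,M^2]$. Hence $c_\pi$ is $2M$-Lipschitz for $\rho_X+\rho_Y$.

Let $\mathcal K$ be the set of pairs $(\phi,\psi)$ of functions which are bounded by $M^2$ in absolute value and $2M$-Lipschitz for $\rho_X$ and $\rho_Y$, respectively. By a diagonal argument, $\mathcal K$ is sequentially compact for pointwise convergence. Put
\[
\mathcal A(\pi)=\{(\phi,\psi)\in\mathcal K:\phi\oplus\psi\le c_\pi\}.
\]

\begin{lemma}\label{lem:duality}
Let $\pi\in\Pi(\mu_X,\mu_Y)$, and let $\mu,\nu$ be measures of equal positive mass on $X$ and $Y$. Then
\[
\inf_{\chi\in\Pi(\mu,\nu)}\chi[c_\pi]=\max_{(\phi,\psi)\in\mathcal A(\pi)}\big(\mu[\phi]+\nu[\psi]\big).
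\]
\end{lemma}

\begin{proof}
By Kantorovich duality for bounded Borel costs on Polish spaces \cite{Kellerer,BS}, the infimum equals the supremum of the same expression over integrable $[-\infty,\infty)$-valued pairs with $\phi_0\oplus\psi_0\le c_\pi$. Replace such a pair by
\[
\phi=\inf_y\big(c_\pi(\cdot,y)-\psi_0(y)\big)\ge\phi_0,\qquad\psi=\inf_x\big(c_\pi(x,\cdot)-\phi(x)\big)\ge\psi_0 .
\]
These functions are finite and $2M$-Lipschitz, and their oscillation is at most $M^2$. After adding opposite constants we have $\sup\phi=0$, so that $-M^2\le\phi\le0\le\psi\le M^2$. The supremum is attained by compactness of $\mathcal K$.
\end{proof}

If $\pi\in\Opt$, then by \eqref{eq:quadratic} it minimizes $\chi\mapsto\chi[c_\pi]$ over $\Pi(\mu_X,\mu_Y)$. Its set of \define{potentials}
\[
\mathcal D(\pi)=\{(\phi,\psi)\in\mathcal A(\pi):\phi\oplus\psi=c_\pi\ \ \pi\text{-a.e.}\}
\]
is therefore non-empty. It is also convex and sequentially compact. We define
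\[
\Lambda_-(\pi)=C^2\min_{\mathcal D(\pi)}\Var_\pi(\phi\ominus\psi)+DR(\pi),\qquad
\Lambda_+(\pi)=C^2\max_{\mathcal D(\pi)}\Var_\pi(\phi\ominus\psi)+DR(\pi).
\]

\subsection{The Second-Order Limit}

\begin{mydef}[Precompact and Regular Networks]
The network $\NX$ is \define{precompact} if $X$ is totally bounded for $\rho_X$. It is \define{regular} if $\mu_X$ is concentrated on finitely many disjoint Borel sets, called \define{pieces}, with the following properties:
\begin{itemize}[leftmargin=*]
\item each piece, with its induced topology, is a connected Riemannian manifold, possibly a single point;
\item the volume measure of each piece is absolutely continuous with respect to $\mu_X$;
\item the map $x\mapsto F_x$ is locally Lipschitz on each piece.
\end{itemize}
\end{mydef}

Continuous kernels on compact spaces give precompact networks. So does every metric measure space of finite diameter, since uniformly bounded $1$-Lipschitz functions on a separable space form a relatively compact subset of $L^2$. Finite networks are regular. So are compact Riemannian manifolds and finite metric graphs with their path distance, and bounded Euclidean domains with kernel $|x-x'|^p$, $p\ge1$, provided that the measure has an almost everywhere positive density.

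Fix a sequence $\delta_n\to\infty$. For semi-couplings $(\gamma_{0,n},\gamma_{1,n})$, write $E_n=\bE_{\delta_n}(\gamma_{0,n},\gamma_{1,n})$, and let $\gamma_n,\eta_n,\sigma_n,\hat\pi_n,h_n,w_n$ be the objects of Section \ref{sec:comparison}. We say that the sequence has \define{bounded excess} if $\sup_nE_n<\infty$.

\begin{theorem}[Second-Order $\Gamma$-Convergence]\label{thm:main}
The following hold for any two probability measure networks.
\begin{enumerate}
\item A sequence with bounded excess has a subsequence converging to $(\pi,\pi)$ for some $\pi\in\Opt$.
\item If $\pi\in\Opt$, every sequence converging to $(\pi,\pi)$ satisfies $\liminf E_n\ge-\Lambda_+(\pi)$.
\item If $\pi\in\Opt$, some sequence converging to $(\pi,\pi)$ satisfies $\limsup E_n\le-\Lambda_-(\pi)$.
\end{enumerate}
Suppose in addition that one of the following conditions holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
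\item $\NX$ is regular with a single piece, and $\NY$ is arbitrary;
\item $\NX$ is regular, and both networks are precompact.
\end{enumerate}
Then the second statement holds with $\Lambda_-$ in place of $\Lambda_+$. Consequently, $\bE_\delta$ $\Gamma$-converges on $\Gamma(\mu_X,\mu_Y)$ to
\[
\bE_\infty(\gamma_0,\gamma_1)=\begin{cases}-\Lambda_-(\pi)&\text{if }\gamma_0=\gamma_1=\pi\in\Opt,\\+\infty&\text{otherwise.}\end{cases}
\]
\end{theorem}

No uniqueness of the optimal coupling is assumed, and under (B) the potentials need not be unique either. We prepare the proof with four lemmas. The first is a standard continuity property of couplings with fixed marginals.

\begin{lemma}\label{lem:cont}
Let $\pi_n\to\pi$ in $\Pi(\mu_X,\mu_Y)$. Then $\pi_n[f(x)g(y)]\to\pi[f(x)g(y)]$ for all bounded Borel $f,g$. Moreover, $Q(\pi_n)\to Q(\pi)$, $R(\pi_n)\to R(\pi)$, and $c_{\pi_n}\to c_\pi$ pointwise.
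\end{lemma}

\begin{proof}
The bilinear forms $\pi_n[fg]$ are bounded by $\|f\|_{L^2(\mu_X)}\|g\|_{L^2(\mu_Y)}$. They converge on bounded continuous functions, which are dense in $L^2$. This proves the first claim. For the others, expand the powers of $\omega_X-\omega_Y$ and apply the first claim to $\pi_n\otimes\pi_n$ and to $\pi_n$.
\end{proof}

The next lemma reduces the problem to an estimate for $Q$.

\begin{lemma}\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item A sequence with bounded excess satisfies $h_n=O(t_n)$ and $Q(\eta_n)\le Q_*+O(t_n)$.
\item If $h_n=O(t_n)$ and $\gamma_n\to\pi$, then
\begin{equation}\label{eq:reduced}
E_n=\frac{h_n^2}{t_n^2}+C\,\frac{Q(\gamma_n)-Q_*}{t_n}-DR(\pi)+o(1).
\end{equation}
\item In the setting of part 2, suppose that bounded Borel functions $\phi,\psi$ satisfy
\begin{equation}\label{eq:support}
Q(\gamma_n)-Q_*\ge2(\gamma_n-\pi)[\phi\oplus\psi]-o(t_n).
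\end{equation}
Then $\liminf E_n\ge-C^2\Var_\pi(\phi\ominus\psi)-DR(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Taylor} and \eqref{eq:loss},
\[
t_n^2E_n=w_n^2+Ct_n\big(Q(\eta_n)-Q_*\big)-Dt_n^2R(\eta_n)+o(t_n^2).
\]
If the excess is bounded, this gives $Q(\eta_n)\le Q_*+O(t_n)$. With Lemma \ref{lem:round}(3), it also gives $w_n^2-2CM^2t_nw_n\le O(t_n^2)$. Hence $w_n$ and $h_n$ are $O(t_n)$.

In part 2, Lemma \ref{lem:round} gives $w_n^2=h_n^2+O(t_n^4)$, $\|\gamma_n-\eta_n\|=O(t_n^2)$ and $\|\gamma_n-\hat\pi_n\|=O(t_n)$. In particular $\hat\pi_n\to\pi$, and \eqref{eq:reduced} follows from Lemma \ref{lem:cont}.

For part 3, let $\vartheta=\phi\ominus\psi-\pi[\phi\ominus\psi]$. The marginal constraints on $\gamma_{0,n}$ and $\gamma_{1,n}$ give
\[
2(\gamma_n-\pi)[\phi\oplus\psi]=(\gamma_{1,n}-\gamma_{0,n})[\vartheta]\ge-2h_n\|\vartheta\|_{L^2(\gamma_n)},
\]
where we used $|a^2-b^2|\le2|a-b|$. Completing the square in $h_n/t_n$ in \eqref{eq:reduced}, we find $E_n\ge-C^2\gamma_n[\vartheta^2]-DR(\pi)-o(1)$. Lemma \ref{lem:cont}, applied to $\hat\pi_n$, shows that $\gamma_n[\vartheta^2]\to\pi[\vartheta^2]$.
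\end{proof}

If $Q$ were convex, every potential would satisfy \eqref{eq:support}. In general, the remainder $Q(\gamma_n-\pi)$ in \eqref{eq:quadratic} can be negative, and we have no rate for the convergence $\gamma_n\to\pi$. We therefore linearize at the sequence itself, and only afterwards pass to the limit in the potentials.

Call a sequence of measures $\tau_n$ on $X$ \define{tame} if $\|\tau_n\|=O(t_n)$ and, for every $\varepsilon>0$, some $\rho_X$-totally bounded Borel set $S$ satisfies $\tau_n(X\setminus S)\le\varepsilon t_n$ for all $n$. The definition on $Y$ is the same. A sequence on $X\times Y$ is tame if both of its marginals are. We use three facts.
\begin{enumerate}[label=(T\arabic*)]
\item If $\tau_n$ is tame, and $f_n\to0$ pointwise with uniform bounds on the supremum and on the Lipschitz constant (for $\rho_X$, $\rho_Y$ or their sum), then $\tau_n[f_n]=o(t_n)$. Indeed, $f_n\to0$ uniformly on totally bounded sets.
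\item If $\tau_n$ has a density of norm $O(t_n)$ in $L^2(\mu_X)$, then it is tame. This follows from the Cauchy-Schwarz inequality and the tightness of the image of $\mu_X$ under $F$.
\item On a precompact network, every sequence of mass $O(t_n)$ is tame.
\end{enumerate}

\begin{lemma}\label{lem:sensitivity}
Consider a sequence with bounded excess converging to $(\pi,\pi)$, where $\pi\in\Opt$. Let $\lambda_n\le\sigma_n$ be measures such that $\mu_X-\lambda_n^X$, $\mu_Y-\lambda_n^Y$ and $\eta_n-\lambda_n$ are tame. Then there are a subsequence and $(\phi',\psi')\in\mathcal D(\pi)$ such that, for every $(\phi,\psi)\in\mathcal D(\pi)$,
\[
Q(\gamma_n)-Q_*\ge2(\lambda_n-\pi)[\phi'\oplus\psi']+2(\gamma_n-\lambda_n)[\phi\oplus\psi]-o(t_n).
\]
\end{lemma}

\begin{proof}
Put $c_n=c_{\hat\pi_n}$ and $s_n=t_n^{2/3}$, and take $n$ so large that $s_n<1$. Since $\|\hat\pi_n-\lambda_n\|=O(t_n)$, we have $\sup|c_n-c_{\lambda_n}|=O(t_n)$. By Lemma \ref{lem:cont}, $c_n\to c_\pi$ pointwise.

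The measures $\mu_X-(1-s_n)\lambda_n^X$ and $\mu_Y-(1-s_n)\lambda_n^Y$ are positive and have the same mass, which is $O(s_n)$. Lemma \ref{lem:duality} provides a coupling $\chi_n$ of them and a pair $(\phi_n,\psi_n)\in\mathcal A(\hat\pi_n)$ such that
\[
\chi_n[c_n]\le\chi_n[\phi_n\oplus\psi_n]+s_n^2 .
\]
Along a subsequence, $(\phi_n,\psi_n)$ converges pointwise to some $(\phi',\psi')\in\mathcal A(\pi)$.

Let $\zeta_n=\chi_n-s_n\lambda_n$. Then $\lambda_n+\zeta_n\in\Pi(\mu_X,\mu_Y)$ and $\|\zeta_n\|=O(s_n)$. Also, $\zeta_n$ has the same marginals as $\pi-\lambda_n$. By \eqref{eq:quadratic},
\begin{equation}\label{eq:repair}
\begin{split}
Q_*&\le Q(\lambda_n)+2\zeta_n[c_n]+O(s_n^2)\\
&\le Q(\lambda_n)+2(\pi-\lambda_n)[\phi_n\oplus\psi_n]-2s_n\lambda_n[c_n-\phi_n\oplus\psi_n]+O(s_n^2).
\end{split}
\end{equation}
We have $Q(\lambda_n)\le Q(\eta_n)\le Q_*+O(t_n)$ and $(\pi-\lambda_n)[\phi_n\oplus\psi_n]=O(t_n)$. Thus \eqref{eq:repair} forces
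\[
0\le\lambda_n[c_n-\phi_n\oplus\psi_n]\le O(t_n/s_n)\longrightarrow0 .
\]
On the other hand, $\lambda_n[c_n]=Q(\hat\pi_n)+O(t_n)\to\pi[c_\pi]$, while dominated convergence on the marginals gives $\lambda_n[\phi_n\oplus\psi_n]\to\pi[\phi'\oplus\psi']$. Therefore $(\phi',\psi')\in\mathcal D(\pi)$.

Drop the non-positive term in \eqref{eq:repair}, and use (T1) and $s_n^2=o(t_n)$. This gives
\[
Q(\lambda_n)-Q_*\ge2(\lambda_n-\pi)[\phi'\oplus\psi']-o(t_n).
\]
By \eqref{eq:quadratic} and (T1) again,
\[
Q(\eta_n)-Q(\lambda_n)=2(\eta_n-\lambda_n)[c_\pi]+o(t_n)\ge2(\eta_n-\lambda_n)[\phi\oplus\psi]-o(t_n).
\]
Adding these inequalities and recalling that $\|\gamma_n-\eta_n\|=O(t_n^2)$ proves the lemma.
\end{proof}

For regular networks, the potentials vary in only finitely many directions. The proof adapts the usual uniqueness argument for Kantorovich potentials; see \cite{SHM} for disconnected supports in linear transport.

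\begin{lemma}\label{lem:blocks}
Let $\NX$ be regular with $N$ pieces, and let $\pi\in\Opt$. There are Borel partitions $A_1,\dots,A_r$ of $X$ and $B_1,\dots,B_r$ of $Y$, with $r\le N$ and $\mu_X(A_i)=\mu_Y(B_i)$, such that the following holds. For any $(\phi,\psi),(\phi',\psi')\in\mathcal D(\pi)$ there are constants $\alpha_i$ with
\[
\phi-\phi'=\alpha_i\quad\mu_X\text{-a.e.\ on }A_i,\qquad\psi-\psi'=-\alpha_i\quad\mu_Y\text{-a.e.\ on }B_i .
\]
\end{lemma}

\begin{proof}
Fix two pairs of potentials and a piece of positive dimension. For $\mu_X$-almost every $x$, and hence for volume-almost every $x$ in the piece, there is a point $y$ with
\[
\phi(x)+\psi(y)=c_\pi(x,y)=\phi'(x)+\psi'(y).
\]
Rademacher's theorem, which also holds for maps into Hilbert spaces, allows us to assume that $\phi,\phi'$ and $F$ are differentiable at $x$. Then $c_\pi(\cdot,y)$ is differentiable at $x$. Both $c_\pi(\cdot,y)-\phi$ and $c_\pi(\cdot,y)-\phi'$ attain a minimum there, so $\nabla\phi(x)=\nabla\phi'(x)$. Being locally Lipschitz, $\phi-\phi'$ is constant on the piece. This is trivially true for one-point pieces as well.

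Group two pieces together if these constants agree for every choice of two pairs of potentials. Let $A_1,\dots,A_r$ be the unions of the groups, with the remaining null set added to $A_1$. Put $\nu_i=(\pi|_{A_i\times Y})^Y$. Since $\phi\oplus\psi=\phi'\oplus\psi'$ holds $\pi$-almost everywhere, we have $\psi-\psi'=-\alpha_i$ $\nu_i$-almost everywhere. If $i\ne j$, some choice of potentials has $\alpha_i\ne\alpha_j$, so $\nu_i$ and $\nu_j$ are mutually singular. As $\sum_i\nu_i=\mu_Y$, there is a Borel partition with $\nu_i=\mu_Y|_{B_i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Compactness.} For a sequence with bounded excess, Lemmas \ref{lem:round} and \ref{lem:reduction} give $\|\gamma_{i,n}-\hat\pi_n\|\to0$ and $Q(\hat\pi_n)\to Q_*$. The first statement follows from compactness of $\Pi(\mu_X,\mu_Y)$ and Lemma \ref{lem:cont}.

\smallskip
\noindent\textbf{Lim-inf inequality.} After passing to a subsequence realizing the lower limit, we may assume bounded excess. By Lemma \ref{lem:round}(2) and (T2), Lemma \ref{lem:sensitivity} applies with $\lambda_n=\sigma_n$. Taking $(\phi,\psi)=(\phi',\psi')$ gives \eqref{eq:support} along a subsequence, and Lemma \ref{lem:reduction}(3) proves the second statement. Under (A), Lemma \ref{lem:blocks} has $r=1$, so $\Lambda_-(\pi)=\Lambda_+(\pi)$.

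Now assume (B), and take the partitions of Lemma \ref{lem:blocks}. We remove a small amount of mass from $\sigma_n$ so as to balance each block. Regard $S_{ij}=\sigma_n(A_i\times B_j)$ as a flow on $\{1,\dots,r\}$. Its divergence at $i$ is $\sigma_n^X(A_i)-\sigma_n^Y(B_i)=O(t_n)$. Subtract flows along directed cycles, including loops, until an acyclic flow $0\le P_{ij}\le S_{ij}$ remains. This flow has the same divergence. It decomposes into paths with fewer than $r$ edges, whose total weight is the sum of the positive divergences. Hence $\sum_{i,j}P_{ij}=O(t_n)$. Define
\[
\lambda_n=\sum_{S_{ij}>0}\Big(1-\frac{P_{ij}}{S_{ij}}\Big)\,\sigma_n|_{A_i\times B_j}.
\]
Then $\|\sigma_n-\lambda_n\|=O(t_n)$, so Lemma \ref{lem:sensitivity} applies by (T3). Moreover, $\lambda_n^X\le\mu_X$, $\lambda_n^Y\le\mu_Y$, and $\lambda_n^X(A_i)=\lambda_n^Y(B_i)$ for all $i$. By Lemma \ref{lem:blocks}, the number $(\lambda_n-\pi)[\phi\oplus\psi]$ is therefore the same for all $(\phi,\psi)\in\mathcal D(\pi)$. Thus \eqref{eq:support} holds along a subsequence for every pair of potentials. Applying Lemma \ref{lem:reduction}(3) to a pair of least variance gives $\liminf E_n\ge-\Lambda_-(\pi)$.

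\smallskip
\noindent\textbf{Lim-sup inequality.} Let $(\phi_*,\psi_*)\in\mathcal D(\pi)$ attain the least variance $V$, and let $\vartheta=\phi_*\ominus\psi_*-\pi[\phi_*\ominus\psi_*]$. By convexity of $\mathcal D(\pi)$,
\begin{equation}\label{eq:projection}
\pi[\vartheta\cdot(\phi\ominus\psi)]\ge V\qquad\text{for all }(\phi,\psi)\in\mathcal D(\pi).
\end{equation}
Put $L_n=t_n^{-1/3}$. For large $n$, the measures $((L_n-C\vartheta)\pi)^X$ and $((L_n+C\vartheta)\pi)^Y$ are positive and have mass $L_n$. For these measures, the dual problem of Lemma \ref{lem:duality} is to maximize
\[
L_n\pi[\phi\oplus\psi]-C\pi[\vartheta\cdot(\phi\ominus\psi)]\qquad\text{over }\mathcal A(\pi).
\]
Let $(\phi_n,\psi_n)$ be a maximizer, and let $\chi_n$ be a coupling whose cost is within $1/n$ of the maximum. Comparison with $(\phi_*,\psi_*)$ gives $\pi[c_\pi-\phi_n\oplus\psi_n]=O(1/L_n)$. Hence every subsequential limit of $(\phi_n,\psi_n)$ lies in $\mathcal D(\pi)$. For $\zeta_n=\chi_n-L_n\pi$, inequality \eqref{eq:projection} now gives
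\[
\limsup\zeta_n[c_\pi]\le-C\liminf\pi[\vartheta\cdot(\phi_n\ominus\psi_n)]\le-CV .
\]
For large $n$, define
\[
\gamma_{0,n}=\pi+t_n\zeta_n+Ct_n\vartheta\pi,\qquad\gamma_{1,n}=\pi+t_n\zeta_n-Ct_n\vartheta\pi .
\]
These measures satisfy the semi-coupling constraints, dominate $(1-o(1))\pi$, and converge to $\pi$ in norm. Applying the inequality
\begin{equation}\label{eq:sqrt}
(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{4\min\{p,q\}}
\end{equation}
to their densities, wherever these differ, gives $h_n^2\le(1+o(1))C^2t_n^2V$. Since $\|t_n\zeta_n\|=O(t_n^{2/3})$, we also have $Q(\gamma_n)=Q_*+2t_n\zeta_n[c_\pi]+o(t_n)$. Formula \eqref{eq:reduced} yields
\[
\limsup E_n\le C^2V-2C^2V-DR(\pi)=-\Lambda_-(\pi).
\]

Finally, if a sequence converges to a point that is not of the form $(\pi,\pi)$ with $\pi\in\Opt$, the first statement shows that $E_n\to+\infty$. This completes the proof of $\Gamma$-convergence.
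\end{proof}

\subsection{Expansion of the Distance and Selection of Couplings}

\begin{corollary}\label{cor:expansion}
For any two probability measure networks,
\[
\sup_{\Opt}\Lambda_-\le\liminf_{\delta\to\infty}2\delta^2\Gap_\delta\le\limsup_{\delta\to\infty}2\delta^2\Gap_\delta\le\sup_{\Opt}\Lambda_+ .
\]
Under \textup{(A)} or \textup{(B)}, the function $\Lambda_-$ attains its maximum on $\Opt$, and
\[
\CGW_\delta^2=8C\,\GW_2^2-\frac1{2\delta^2}\max_{\pi\in\Opt}\Lambda_-(\pi)+o(\delta^{-2}).
\]
In this case, semi-couplings that minimize $\bH_{\delta_n}$ up to an error $o(\delta_n^{-2})$ accumulate only at pairs $(\pi,\pi)$ for which $\pi$ maximizes $\Lambda_-$ on $\Opt$.
\end{corollary}

\begin{proof}
The first inequality follows from the third statement of Theorem \ref{thm:main}. A sequence with $E_n=\inf\bE_{\delta_n}+o(1)$ has bounded excess, so the first two statements give the last inequality. Under (A) or (B), along any subsequence converging to some $(\pi,\pi)$ we have
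\[
\sup_{\Opt}\Lambda_-\le\liminf(-E_n)\le\limsup(-E_n)\le\Lambda_-(\pi).
\]
Equality holds throughout, which proves the remaining claims.
\end{proof}

\begin{example}[Selection]
Let $X=Y=[0,1]$ with Lebesgue measure, and let $\omega_X(x,x')=x$ and $\omega_Y(y,y')=1+y'$. Condition (A) holds. Since $\Delta=1+y'-x$, both $Q$ and $R$ are constant on $\Pi(\mu_X,\mu_Y)$. Every coupling is therefore GW-optimal, and first-order $\Gamma$-convergence excludes none of them. Here $c_\pi=\phi\oplus\psi+\text{const}$, with $\phi(x)=\frac12(\frac32-x)^2$ and $\psi(y)=\frac12(\frac12+y)^2$. The functions $-\phi$ and $\psi$ are strictly increasing, so $\Var_\pi(\phi\ominus\psi)$ is maximized only by the diagonal coupling. By Corollary \ref{cor:expansion}, optimal semi-couplings converge to it.
\end{example}

\section{Failure of the Expansion for General Kernels}\label{sec:counter}

We conclude by showing that the expansion does not extend to all measure networks. The example shows that one can drop neither the single-piece assumption in (A) nor the precompactness of $\NY$ in (B).

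\begin{theorem}\label{thm:counter}
There are probability networks with kernels in $[0,3]$, one of which has three points, such that
\[
\limsup_{\delta\to\infty}2\delta^2\Gap_\delta-\liminf_{\delta\to\infty}2\delta^2\Gap_\delta\ge C^2/8 .
\]
\end{theorem}

The networks will have a unique optimal coupling, approached by couplings $\pi_n$ whose cost is higher by an amount of order $e_n$. At $\pi_n$, an atom of mass $m_n\gg e_n$ becomes cheaper to move. This is worth exploiting when $e_n\ll t\ll m_n$, but not when $m_{n+1}\ll t\ll e_n$.

\begin{proof}
\textbf{Construction.} Let $X=\{0,1,-1\}$, with masses $\frac12,\frac14,\frac14$. Let $Y=\N\sqcup I$, where $\N=\{1,2,\dots\}$ and $I=[0,1]$. Give $I$ one half of Lebesgue measure, and give $j\in\N$ a mass $m_j$ proportional to $2^{-j^2}$, with $\sum_jm_j=\frac12$. Put $e_j=2^{-j^2-j}$, so that
\[
e_n=o(m_n)\qquad\text{and}\qquad\sum_{j>n}m_j=o(e_n).
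\]
Let $r_1,r_2,\dots$ be the non-constant Walsh functions on $I$, extended by zero to $\N$. On $I$ they take values $\pm1$ and form an orthogonal basis of the mean-zero functions. Write $q=1+\mathbf 1_I$ and $g_j=\mathbf 1_{\{j\}}-e_jr_j$, and define
\[
\omega_X(x,x')=x^2+xx',\qquad\omega_Y(y,y')=q(y)+\sum_jg_j(y)r_j(y').
\]
Both kernels take values in $[0,3]$. For a signed measure $\xi$ on $X\times Y$, put $u_j=\xi[xr_j]$, $k_j=\xi[x\mathbf 1_{\{j\}}(y)]$ and $T(\xi)=\sum_j(k_ju_j-e_ju_j^2)$. Expanding the product of the kernels gives
\begin{equation}\label{eq:cross}
\iint\omega_X\omega_Y\dd\xi\dd\xi=\xi[x^2q]\,\xi[1]+\xi[xq]\,\xi[x]+\sum_j\xi[x^2g_j]\,\xi[r_j]+T(\xi).
\end{equation}

\noindent\textbf{The balanced problem.} Let $\pi_*$ match $\N$ with $0$ and split each point of $I$ equally between $1$ and $-1$. For a coupling $\pi$, put $\beta=\pi(\{\pm1\}\times\N)$. The right side of \eqref{eq:cross} equals $1-\beta+T(\pi)$. Since $\sum_j|k_j|\le\beta$ and $|u_j|\le\frac12$,
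\[
Q(\pi)-Q(\pi_*)=2\beta-2T(\pi)\ge\beta+2\sum_je_ju_j^2 .
\]
By completeness of the Walsh system, $\Opt=\{\pi_*\}$.

Direct computation gives $\|F_x\|^2=x^2+\frac14$ and $2\langle F_x,G_y\rangle_{L^2(\pi_*)^2}=x^2q(y)+1$. Therefore
\[
c_{\pi_*}(x,y)=\psi(y)+\mathbf 1_{\{0\}\times I}(x,y),\qquad\psi(y)=\|G_y\|^2-\mathbf 1_I(y)-\tfrac34 .
\]
We have $\|G_y\|^2=2$ on $\N$. By Jensen's inequality, the average of $\|G_y\|^2$ over $I$ is at least $\frac12(4+\frac52)=\frac{13}4$. So the average of $\psi$ over $I$ exceeds its value on $\N$ by at least $\frac14$. Set
\[
\psi_0=\psi-\mu_Y[\psi],\qquad J=\mu_Y[\psi_0\mathbf 1_I]\ge\tfrac1{16},\qquad V=\mu_Y[\psi_0^2],\qquad\Lambda=C^2V+DR(\pi_*).
\]

\noindent\textbf{An expansion of $Q$.} Consider semi-couplings with $h_n=O(t_n)$ and $\gamma_n\to\pi_*$. Put $\xi_n=\gamma_n-\pi_*$ and $\beta_n=\gamma_n(\{\pm1\}\times\N)$, so that $\beta_n\to0$. The marginals of $\xi_n$ have norm $O(t_n)$. Hence the terms $\omega_X^2$ and $\omega_Y^2$ contribute $O(t_n^2)$ to $Q(\xi_n)$, and both $\xi_n[x]$ and $\sup_j|\xi_n[r_j]|$ are $O(t_n)$. Also $\xi_n[1]=0$ and $\xi_n[xq]\to0$. By Lemma \ref{lem:cont} for $\hat\pi_n$ and dominated convergence,
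\[
\sum_j|\xi_n[x^2g_j]|\le\beta_n+\sum_je_j|\xi_n[x^2r_j]|\longrightarrow0 .
\]
Since $T(\xi_n)=T(\gamma_n)$, equations \eqref{eq:quadratic} and \eqref{eq:cross} yield
\begin{equation}\label{eq:example}
Q(\gamma_n)-Q_*=2\xi_n[\psi]+2\gamma_n(\{0\}\times I)-2T(\gamma_n)+o(t_n).
\end{equation}

\noindent\textbf{The first sequence of scales.} Choose $t_n$ with $\sum_{j>n}m_j=o(t_n)$ and $t_n=o(e_n)$. Take semi-couplings with $E_n=\inf\bE_{\delta_n}+o(1)$. They have bounded excess, so $h_n=O(t_n)$ and $\gamma_n\to\pi_*$. We claim that
\begin{equation}\label{eq:claim}
T(\gamma_n)\le\gamma_n(\{0\}\times I)+o(t_n).
\end{equation}
There is a constant $L$ such that $\gamma_n(\{0\}\times I)-\beta_n=\gamma_n^X(\{0\})-\gamma_n^Y(\N)\ge-Lt_n$. For large $n$ we also have $|u_j|\le\gamma_n^Y(I)\le\frac23$ for all $j$. If $\beta_n\ge3Lt_n$, then $T(\gamma_n)\le\frac23\beta_n\le\gamma_n(\{0\}\times I)$. If $\beta_n<3Lt_n$, completing squares gives
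\[
T(\gamma_n)\le\sum_{j\le n}\frac{k_j^2}{4e_j}+\sum_{j>n}|k_j|\le\frac{9L^2t_n^2}{4e_n}+\gamma_n(U_n),\qquad U_n=X\times\{j\in\N:j>n\}.
\]
The first term is $o(t_n)$. So is the second, because $\gamma_{1,n}(U_n)=\sum_{j>n}m_j$ and $\gamma_{0,n}(U_n)^{1/2}\le\gamma_{1,n}(U_n)^{1/2}+h_n$. This proves \eqref{eq:claim}. By \eqref{eq:example}, condition \eqref{eq:support} holds for the pair $(0,\psi)$. Lemma \ref{lem:reduction}(3) then gives
\[
\limsup_n2\delta_n^2\Gap_{\delta_n}\le\Lambda .
\]

\noindent\textbf{The second sequence of scales.} Now choose $t_n$ with $e_n=o(t_n)$ and $t_n=o(m_n)$. Let $\pi_n$ be the coupling induced by the map $y\mapsto x=r_n(y)$. Since $r_n\to0$ weakly in $L^2$, we have $\pi_n\to\pi_*$ and $J_n\coloneqq\mu_Y[\psi_0\mathbf 1_{\{r_n=-1\}}]\to J/2$. Writing $[p]$ for the unit mass at a point $p$, define
\[
\zeta_n=2CJ\big([1]-[0]\big)\otimes[n]+8CJ_n\big([-1]-[1]\big)\otimes\mu_Y|_{\{r_n=1\}} .
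\]
Then $\zeta_n^Y=0$ and $\zeta_n^X=2C(\psi_0\pi_n)^X$. Hence the measures
\[
\gamma_{1,n}=\pi_n+t_n\zeta_n,\qquad\gamma_{0,n}=\gamma_{1,n}-2Ct_n\psi_0\pi_n
\]
satisfy the semi-coupling constraints. Because $t_n=o(m_n)$, both dominate $(1-o(1))\pi_n$. Inequality \eqref{eq:sqrt} gives $h_n^2\le(1+o(1))C^2t_n^2V$.

Their mean $\gamma_n$ gives no mass to $\{0\}\times I$, and $\xi_n[\psi]=-Ct_nV$. It has $k_n=2CJt_n$ and $u_n=\frac12+O(t_n)$. For $j\ne n$, it has $k_j=0$ and $u_j=O(t_n)$, uniformly in $j$. Since $e_n=o(t_n)$, it follows that $T(\gamma_n)=CJt_n+o(t_n)$. By \eqref{eq:reduced} and \eqref{eq:example},
\[
\limsup E_n\le C^2V-2C^2V-2C^2J-DR(\pi_*)=-\Lambda-2C^2J .
\]
Along this sequence of scales, therefore, $\liminf_n2\delta_n^2\Gap_{\delta_n}\ge\Lambda+C^2/8$.
\end{proof}

\begin{remark}
Condition (B) covers every pair of compact metric measure spaces in which one space is regular. We do not know whether $\delta^2\Gap_\delta$ converges for all pairs of compact metric measure spaces. The network $\NY$ above is not of this kind.
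\end{remark}

\end{document}
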